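\documentclass[final,leqno]{siamltex704}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\title{The cost of projecting the residual in error bounds for several Ritz pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Argentati, and Knyazev showed that the Temple and Krylov--Weinstein bounds remain true when the residual of a vector is projected on the plane spanned by its spectral components below and above its Rayleigh quotient. We determine how much of this improvement survives for $k$ Ritz pairs of a Hermitian matrix, with the residual matrix projected on the sum of the $k$ planes. Let $K_k$ be the least constant such that the Ritz values can always be matched one-to-one with eigenvalues to within $K_k$ times the operator norm of the projected residual. Then $K_1=1$, and without the projection the constant is $1$ for all $k$, by Kahan's theorem. We prove that
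$\sqrt k\,e^{-C\sqrt{\log k}}\le K_k\le\sqrt k\,e^{-c\sqrt{\log k}}$
for all large $k$, with absolute constants $c,C>0$. In the $\sin\Theta$ theorem with the same projected residual, the best constant is $\sqrt2$ for one vector and $\sqrt k+O(\log k)$ for $k$ vectors. Kahan's constant $1$ is recovered if every Ritz vector is split at every Ritz value.
\end{abstract}

\begin{AM}
15A42, 15A60, 65F15.
\end{AM}

\section{Introduction}\label{s:intro}

Let $A$ be a self-adjoint operator on a real or complex Hilbert space of finite dimension, and let $E(t)=E_A(t)$ be its spectral projector for $(t,\infty)$. Eigenvalues are always counted with multiplicity. We call $(\rho_1,y_1),\dots,(\rho_k,y_k)$ Ritz pairs if $Y=[y_1,\dots,y_k]$ satisfies
\[
Y^*Y=I,\qquad Y^*AY=\operatorname{diag}(\rho_1,\dots,\rho_k),\qquad \rho_1\le\dots\le\rho_k .
\]
The residual matrix $R$ has the columns $r_j=Ay_j-\rho_jy_j$. The error of the Ritz values is
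\[
\Delta=\min_{\pi}\max_{j}|\rho_j-\lambda_{\pi(j)}(A)|,
\]
where $\pi$ ranges over one-to-one maps. We put
\begin{equation}\label{e:S}
S=\sum_{j=1}^k\spn\{y_j,\,E(\rho_j)y_j\},\qquad \varepsilon=\|P_SR\|,
\end{equation}
where $P_S$ is the orthogonal projector on $S$ and $\|\cdot\|$ is the operator norm.

For $k=1$, the Krylov--Weinstein bound says that $\Delta\le\|R\|$. It has been strengthened in two directions. Kahan \cite{kahan} proved it for every $k$. Zhu, Argentati, and Knyazev \cite{zak} kept $k=1$ and proved that $\Delta\le\varepsilon$, where $\varepsilon$ can be arbitrarily small compared with $\|R\|$. They closed their paper by proposing to carry its results over to the Rayleigh--Ritz method.

We ask whether the two strengthenings can be combined. The subspace $S$ is the smallest one containing the plane of \cite{zak} for each Ritz vector, so each $\rho_j$ is within $\varepsilon$ of some eigenvalue. The issue is whether there are enough nearby eigenvalues for all the Ritz values at once. Let $K_k$ be the least constant such that
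\[
\Delta\le K_k\,\varepsilon
\]
for all $A$ and all sets of $k$ Ritz pairs. Our main result, Theorems \ref{t:upper} and \ref{t:lower}, is that for all sufficiently large $k$,
\begin{equation}\label{e:main}
\sqrt k\;e^{-C\sqrt{\log k}}\ \le\ K_k\ \le\ \sqrt k\;e^{-c\sqrt{\log k}} .
\end{equation}
Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. Thus the bound of \cite{zak} does not extend to $k$ Ritz pairs and the subspace \eqref{e:S}, even with an extra factor $k^{0.49}$. On the other hand, the necessary factor is asymptotically smaller than $\sqrt k$ divided by any fixed power of $\log k$.

Section \ref{s:review} recalls earlier results. Section \ref{s:id} gives two identities for the spectral components of Ritz vectors. In section \ref{s:upper}, one of them becomes a differential inequality, which yields the upper bound in \eqref{e:main}. Section \ref{s:lower} constructs the examples for the lower bound. Section \ref{s:more} treats the $\sin\Theta$ theorem and shows that a larger subspace restores Kahan's constant.

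\section{Short review of related results}\label{s:review}

Kahan's theorem, \cite{kahan} and \cite[Theorem 11.5.1]{parlett}, states that any Ritz pairs satisfy
\begin{equation}\label{e:kahan}
\Delta\le\|R\|.
\end{equation}
Suppose that $(\rho_1-\delta,\rho_k+\delta)$, where $\delta>0$, contains exactly $k$ eigenvalues. Let $\Theta$ denote the principal angles between the corresponding invariant subspace and the range of $Y$. The Davis--Kahan theorem \cite{dk} gives
\begin{equation}\label{e:dk}
\|\sin\Theta\|\le\|R\|/\delta .
\end{equation}

For $k=1$, let $\alpha<\rho_1<\beta$ be adjacent points of the spectrum $\Sigma(A)$. The improved Temple bound \cite[Theorem 5.3]{zak} is $(\beta-\rho_1)(\rho_1-\alpha)\le\varepsilon^2$. It implies $\Delta\le\varepsilon$, with equality for $A=\operatorname{diag}(1,-1)$ and $y_1=(1,1)^T/\sqrt2$. Hence $K_1=1$. An example in \cite[section 6]{zak} shows that \eqref{e:dk} fails for an interior eigenvalue if the residual is projected on the span of the trial vector and the eigenvector.

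The subspace extensions of \cite{zak} that we know of project the residual on the sum of the two subspaces being compared. Zhu and Knyazev \cite{zk} obtained mixed type bounds of this kind. Massey, Stojanoff, and Z\'arate \cite{msz} proved the stronger bounds conjectured in \cite{zk}, and also a projected $\tan\Theta$ theorem. In the latter, the unwanted eigenvalues lie in an interval separated from the Ritz values. These results need either known angles or a separation hypothesis, whereas \eqref{e:kahan} needs neither. We have found no earlier study of $K_k$.

We write $\|\cdot\|_p$ for the Schatten norms, so that $\|\cdot\|_2$ is the Frobenius norm. We use Macaev's theorem on triangular truncation \cite[Chapter III]{gk}: if $P_1,P_2,\dots$ are mutually orthogonal projectors and $2\le p<\infty$, then $\|\sum_{a>b}P_aXP_b\|_p\le Cp\|X\|_p$.

Let $B$ be self-adjoint, let $X=[x_1,\dots,x_k]$ have orthonormal columns, and let $t_1,\dots,t_k$ be real. Apply the theorem to $\left(\begin{smallmatrix}0&X\\0&0\end{smallmatrix}\right)$ and the eigenprojectors of $B\oplus\operatorname{diag}(t_j)$. It shows that $X'=[E_B(t_1)x_1,\dots,E_B(t_k)x_k]$ satisfies
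\begin{equation}\label{e:mac}
\|X'\|_p\le Cp\,k^{1/p}\quad(2\le p<\infty),\qquad \|X'\|\le C\log(2k).
\end{equation}
The second bound follows from the first with $p=2+\log k$.

\section{Identities for split Ritz vectors}\label{s:id}

Let $u_j=E(\rho_j)y_j$ and $l_j=y_j-u_j$ be the columns of $U$ and $L$. Put $Z=U-L$ and $Q=I-YY^*$. The columns of $Z$ are unit vectors, and the bounds \eqref{e:mac} hold for each of $U$, $L$, and $Z$.

\begin{lemma}\label{l:trace}
We have $R^*Z=2R^*U=(P_SR)^*QZ$ and
$\tr R^*Z=\sum_j y_j^*|A-\rho_j|y_j$.
\end{lemma}
\begin{proof}
We have $R^*Y=0$ and $Z=2U-Y$, and the columns of $QZ$ lie in $S$. This gives the first claim. The second follows from $(A-\rho_j)(2E(\rho_j)-I)=|A-\rho_j|$.
\end{proof}

The next identity describes the off-diagonal entries as well. For real $t$, let the $j$th column of $X(t)$ be $E(t)y_j$ if $t\ge\rho_j$, and $(I-E(t))y_j$ if $t<\rho_j$. Define the positive semidefinite matrices
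\[
\Phi=\int_{-\infty}^{\infty}X(t)^*X(t)\,dt,\qquad \Psi=U^*U+L^*L .
\]

\begin{lemma}\label{l:key}
For all $i$ and $j$,
\begin{equation}\label{e:key}
(R^*U+U^*R)_{ij}=\Phi_{ij}+|\rho_i-\rho_j|\,\Psi_{ij}.
\end{equation}
\end{lemma}
\begin{proof}
Both sides are entries of Hermitian matrices, so let $\rho_i\le\rho_j$. For $\rho_i\le t<\rho_j$, the columns $i$ and $j$ of $X(t)$ are orthogonal. Integration over the two remaining half-lines gives
\begin{align*}
\Phi_{ij}&=y_i^*(A-\rho_j)u_j+l_i^*(\rho_i-A)y_j\\
&=r_i^*u_j-l_i^*r_j-(\rho_j-\rho_i)(y_i^*u_j+l_i^*y_j).
\end{align*}
Since $y_i\perp r_j$, we have $-l_i^*r_j=u_i^*r_j$. Since $l_i\perp u_j$, the last factor is $\Psi_{ij}$.
\end{proof}

Lemma \ref{l:trace} shows that $R^*Z$ is of second order in $\varepsilon$ when there is no surplus of eigenvalues near the Ritz values.

\begin{lemma}\label{l:frob}
Let $\delta>0$, and let the spectral projector $P$ of $A$ for $(\rho_1-\delta,\rho_k+\delta)$ have rank at most $k$. Put $\sigma=\|(I-P)Y\|_2$. Then
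\begin{equation}\label{e:tr}
\delta\sigma^2\le\tr R^*Z\le\varepsilon\|QZ\|_1
\end{equation}
and
\begin{equation}\label{e:second}
\|R^*Z\|_2\le C\sqrt k\,\log(2k)\,\varepsilon^2/\delta .
\end{equation}
\end{lemma}
\begin{proof}
Bound \eqref{e:tr} follows from Lemma \ref{l:trace} and $|A-\rho_j|\ge\delta(I-P)$. We write
\begin{equation}\label{e:split}
QZ=Q(I-P)Z+(QP)Z .
\end{equation}
The matrix $(I-P)Z=(2E(\rho_1)-I)(I-P)Y$ has the same singular values as $(I-P)Y$. Also $\|QP\|_2^2=\tr P-\|PY\|_2^2\le\sigma^2$ and $\|Z\|_2=\sqrt k$. Therefore
\[
\|QZ\|_1\le2\sqrt k\,\sigma,\qquad \|QZ\|_2\le(1+\|Z\|)\,\sigma .
\]
The first bound and \eqref{e:tr} give $\sigma\le2\sqrt k\,\varepsilon/\delta$. The second bound, \eqref{e:mac}, and $\|R^*Z\|_2\le\varepsilon\|QZ\|_2$ now give \eqref{e:second}.
\end{proof}

\section{The upper bound}\label{s:upper}

We show that a shortage of eigenvalues prevents $R^*Z$ from being too small, and then compare with \eqref{e:second}. The first two lemmas locate the shortage.

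\begin{lemma}\label{l:hall}
If $\Delta>0$, then there are $a\le b$ such that $(\rho_a-\Delta,\rho_b+\Delta)$ contains at most $b-a$ eigenvalues of $A$.
\end{lemma}
\begin{proof}
No matching has all its errors below $\Delta$. By Hall's marriage theorem, some family of the intervals $(\rho_j-\Delta,\rho_j+\Delta)$ covers fewer eigenvalues than it has members. The same is true of the subfamily forming one of the connected components of the union. Take for $a$ and $b$ the least and the greatest index in that subfamily.
\end{proof}

For an integer $\ell$, let $Y_\ell$ consist of the columns $y_j$ with $\rho_j\in[\ell,\ell+1)$, and let $P_\ell$ be the spectral projector of $A$ for $[\ell-1,\ell+2)$. Empty blocks $Y_\ell$ are omitted.

\begin{lemma}\label{l:local}
If $(\rho_1-2,\rho_k+2)$ contains fewer than $k$ eigenvalues, then $\|(I-P_\ell)Y_\ell\|>1/9$ for some $\ell$.
\end{lemma}
\begin{proof}
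Suppose not, and consider the Gram matrix of the $k$ columns of all the blocks $P_\ell Y_\ell$. Its diagonal blocks are at least $\frac{80}{81}I$. For $\ell\ne m$, the block
\[
Y_\ell^*P_\ell P_mY_m=Y_\ell^*(P_\ell-I)P_mY_m+Y_\ell^*(P_m-I)Y_m
\]
has norm at most $2/9$, and it vanishes if $|\ell-m|\ge3$. Since $4\cdot\frac29<\frac{80}{81}$, the Gram matrix is positive definite. But all $k$ columns lie in the spectral subspace for $(\rho_1-2,\rho_k+2)$, a contradiction.
\end{proof}

\begin{lemma}\label{l:growth}
Under the assumption of Lemma \ref{l:local},
$\|R^*Z\|_2^2\ge c\,k^{-1}e^{c\sqrt{\log k}}$.
\end{lemma}
\begin{proof}
Put $\gamma=1/81$ and $\tau=(2\|R^*Z\|_2/\gamma)^2$. We must show that $k\tau\ge ce^{c\sqrt{\log k}}$, so we may assume that $\tau<1/e$.

Take $\ell$ from Lemma \ref{l:local}. In this proof, $\Phi$, $\Psi$, and $H=R^*U+U^*R$ are restricted to the indices of $Y_\ell$. Then $\|H\|_2\le\gamma\sqrt\tau/2$. Keeping only $t\in(\ell-1,\ell)\cup(\ell+1,\ell+2)$ in the definition of $\Phi$, we get $\Phi\ge Y_\ell^*(I-P_\ell)Y_\ell$. Hence $\Phi\ge\gamma ww^*$ for a unit vector $w$.

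For $x\ge1$, define a matrix $D_x$ and two functions by
\[
(D_x)_{ij}=e^{-x|\rho_i-\rho_j|}w_i\overline{w_j},\qquad f(x)=\tr D_x\Psi,\qquad q(x)=w^*D_xw .
\]
Thus $q(x)=\sum_{i,j}e^{-x|\rho_i-\rho_j|}|w_i|^2|w_j|^2$ and $\|D_x\|_2^2=q(2x)\le q(x)$. We use
\[
e^{-x|t|}=\frac1\pi\int_{-\infty}^\infty\frac{x\cos(\xi t)}{x^2+\xi^2}\,d\xi,
\qquad \frac{x}{x^2+\xi^2}\ge\frac1x\cdot\frac1{1+\xi^2}.
\]
The matrices $[\cos\xi(\rho_i-\rho_j)]$ are positive semidefinite. It follows that $D_x\ge0$ and that
\begin{equation}\label{e:q}
q(x)\ge q(1)/x\ge1/(ex),
\end{equation}
where the last step uses $|\rho_i-\rho_j|<1$. Since $\tr D_x=1$, we also have $0\le f\le\|\Psi\|$.

Identity \eqref{e:key} gives
\[
f'(x)=\tr D_x(\Phi-H)\ge\gamma q(x)-\tfrac12\gamma\sqrt{\tau q(x)} .
\]
So $f'(x)\ge\gamma/(2ex)$ as long as $q(x)\ge\tau$. We have $q(1)>\tau$, and $f$ is bounded, so there is a first point $b>1$ with $q(b)=\tau$. By \eqref{e:q}, $\tau>0$ and $b\ge1/(e\tau)$. Consequently,
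\begin{equation}\label{e:flow}
f(b)\ge\frac{\gamma}{2e}\log\frac1{e\tau}.
\end{equation}

To bound $f(b)$ from above, note that $1=(\tr D_b)^2\le k\|D_b\|_2^2\le k\tau$. Let $p=2+\log(k\tau)\ge2$ and $1/p+1/p'=1$. H\"older's inequality gives
$\|D_b\|_{p'}\le\|D_b\|_1^{1-2/p}\|D_b\|_2^{2/p}\le\tau^{1/p}$. By \eqref{e:mac},
\[
f(b)\le\|D_b\|_{p'}\left(\|U\|_{2p}^2+\|L\|_{2p}^2\right)\le Cp^2(k\tau)^{1/p}\le Cp^2 .
\]
Together with \eqref{e:flow}, this reads $\log k+1-p\le Cp^2$. Therefore $p\ge c\sqrt{\log k}$, which is the claim.
\end{proof}

\begin{theorem}\label{t:upper}
For every $k\ge1$, we have $K_k\le C\sqrt k\,e^{-c\sqrt{\log k}}$.
\end{theorem}
\begin{proof}
Let $\Delta>0$, and scale $A$ so that $\Delta=2$. Keep only the $k'=b-a+1$ Ritz pairs given by Lemma \ref{l:hall}. This deletes columns of $R$ and shrinks $S$, so it does not increase $\varepsilon$. Lemma \ref{l:growth} and \eqref{e:second}, applied to these pairs with $\delta=2$, give
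\[
c\,e^{c\sqrt{\log k'}}/k'\le Ck'\log^2(2k')\,\varepsilon^4 .
\]
Hence $\Delta/\varepsilon=2/\varepsilon\le C\sqrt{k'}\,e^{-c\sqrt{\log k'}}$ with a smaller $c\le1$. The function $t/2-c\sqrt t$ increases for $t\ge1$, so $k'$ can be replaced by $k$ after enlarging $C$.
\end{proof}

For large $k$, the factor $C$ is absorbed by decreasing $c$. This is the upper bound in \eqref{e:main}.

\section{Examples for the lower bound}\label{s:lower}

{\bf\emph{All spaces and matrices in this section are real.}}

The construction has three parts. The first reduces the problem to a pair of symmetric matrices $B$ and $T$, where $T$ supplies the Ritz values and $B$ has an eigenvalue far from all of them. The second shows that the spectral components of the eigenvectors of $T$ can be corrected by prescribed vectors of length up to $\beta$, if the dimension is multiplied by $e^{C\beta}$. The third gives a pair for which $\beta$ of order $\sqrt{\log k}$ suffices.

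\subsection{Reduction to a pair of matrices}

\begin{lemma}\label{l:embed}
Let $B$ and $T$ be symmetric of order $k$, with $T-B=H_+-H_-$ and $H_\pm\ge0$. Let $T$ have eigenvalues $\rho_1<\dots<\rho_k$ outside $\Sigma(B)$ and orthonormal eigenvectors $x_j$. Suppose that $B$ has an eigenvalue at most $\rho_1-\delta$, where $\delta>0$, and that the matrix with the columns
\begin{equation}\label{e:cols}
H_+x_j-(T-B)E_B(\rho_j)x_j
\end{equation}
has norm at most $\eta$. Let $D\ge\rho_k-\rho_1+\delta$ and $0<\eta<D/2$. Then some symmetric $A$ of order $3k$ has Ritz pairs with the Ritz values $\rho_j\notin\Sigma(A)$, for which $\Delta\ge\delta$ and $\varepsilon\le\sqrt{8\eta D}$.
\end{lemma}
\begin{proof}
Let $s=\sqrt{\eta/D}$ and $\alpha=\sqrt{1-2s^2}$, and put
\[
A=B\oplus\Big(T+DI+\frac{\alpha^2}{s^2}H_+\Big)\oplus\Big(T-DI-\frac{\alpha^2}{s^2}H_-\Big),
\qquad Y_0=\begin{pmatrix}\alpha I\\ sI\\ sI\end{pmatrix}.
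\]
Then $Y_0^*Y_0=I$ and $Y_0^*AY_0=T$, so the $y_j=Y_0x_j$ are Ritz vectors. The second block of $A$ is at least $(\rho_k+\delta)I$, and the third is at most $(\rho_1-\delta)I$. Thus $\rho_j\notin\Sigma(A)$, and $(\rho_1-\delta,\rho_k+\delta)$ contains at most $k-1$ eigenvalues. Hence $\Delta\ge\delta$. Further,
\[
R_0=AY_0-Y_0T=\begin{pmatrix}-\alpha(T-B)\\ sDI+\alpha^2H_+/s\\ -sDI-\alpha^2H_-/s\end{pmatrix},
\qquad u_j=\begin{pmatrix}\alpha E_B(\rho_j)x_j\\ sx_j\\0\end{pmatrix}.
\]
So $R_0^*u_j$ is $s^2Dx_j$ plus $\alpha^2$ times the vector \eqref{e:cols}. As $R=R_0[x_1,\dots,x_k]$, we get $\|R^*U\|\le2\eta$.

Let $z=Ya+Ub$ be a unit vector of $S$. Its second and third blocks differ by $s\sum_jb_jx_j$, so $s\|b\|\le\sqrt2$. Therefore $\|R^*z\|=\|R^*Ub\|\le2\sqrt2\,\eta/s=\sqrt{8\eta D}$.
\end{proof}

\subsection{Correcting the spectral components}

The next lemma combines two known devices. One is the logarithmic growth of the triangular part of the Hilbert matrix \cite{kp}. The other is Naimark's dilation of a resolution of the identity. Its use here was suggested by the problem of quantum state exclusion; see \cite{jrs} for the circulant case.

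Let $B$ and $T$ be symmetric on $\RR^n$, and let $B$ have integer eigenvalues. For an integer $j$, let $\cB_j=\ker(B-j)$, and let $\cT_j$ be the spectral subspace of $T$ for $[j-\frac12,j+\frac12)$. Let $\cJ$ be a finite set of integers with $\bigoplus_{j\in\cJ}\cT_j=\RR^n$.

\begin{lemma}\label{l:steer}
Let $G_j:\cT_j\to\cB_j$, $j\in\cJ$, be linear maps of norm at most $\beta$, where $\beta\ge1$. Let $k\ge ne^{C\beta}$, and let $\hat P$ be the orthogonal projector of $\RR^k$ on $\RR^n\subset\RR^k$. There are symmetric $B'$ and $T'$ on $\RR^k$ with the following properties.
\begin{enumerate}
\item[\rm(a)] $\|T'-B'-(T-B)\hat P\|\le1$.
\item[\rm(b)] The eigenvalues of $T'$ are simple, lie outside $\Sigma(B')$, and are at distance less than $1/4$ from $\cJ$. Also $\Sigma(B)\setminus\cJ\subset\Sigma(B')$.
\item[\rm(c)] If $T'x=\rho x$ with $|\rho-j|<1/4$ and $j\in\cJ$, then $y=\hat Px\in\cT_j$ and
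\[
\hat PE_{B'}(\rho)x=E_B(j)y+G_jy .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: auxiliary vectors.}
Let $m\ge3$ be odd, and let $e_{-1},e_0,\dots,e_m$ be the standard basis of $\RR^{m+2}$. The index $b$ runs over $0,\dots,m-1$. Let $P_b$ project on $\spn\{e_a:a\ge b\}$, and put
\[
v=\frac{e_{-1}+e_m}2+\frac1{\sqrt{2m}}\sum_{a=0}^{m-1}e_a,\qquad w=2(e_m-e_{-1}),\qquad t_b=v^*P_bv .
\]
Then $\|v\|=1$, $w\perp v$, $\|w\|=\sqrt8$, and $v^*P_bw=1$. The numbers $t_b=\frac14+\frac{m-b}{2m}$ differ from their mean $\bar t$ by at most $1/4$.

Let $f$ be the $m$-periodic sequence with $f(0)=0$ and $f(i)=1/i$ for $0<|i|<m/2$. Put
\[
f_b=\sqrt{2m}\sum_{a=0}^{m-1}f(a-b)e_a,\qquad \xi=\frac1{\sqrt{2m}}\sum_{a=0}^{m-1}\frac am\,e_a .
\]
Since $f$ has mean zero, $f_b\perp v$ and $\sum_bf_b=0$. For $0\le a,b<m$, the indicator of $a\ge b$ equals $1+\frac{a-b}m-\{\frac{a-b}m\}$, where the braces denote the fractional part. Summing against $f(a-b)$ gives
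\[
v^*P_bf_b=\xi^*f_b+s_m,\qquad
s_m=\sum_{0<i<m/2}\frac{1-2i/m}{i}\ge\log\frac{m+1}2-1 .
\]
Hence the vectors $h_b=(f_b-(\xi^*f_b)w)/s_m$ satisfy
\[
h_b\perp v,\qquad v^*P_bh_b=1,\qquad \textstyle\sum_bh_b=0 .
\]
The circulant matrix $[f(a-b)]$ has norm at most $C$, because the partial sums of $\sum_i\sin(it)/i$ are uniformly bounded. As $\|\xi\|\le1$, the matrix $m^{-1/2}[h_0,\dots,h_{m-1}]$ has norm at most $C/s_m$. We fix $m$, with $2m+1\le e^{C\beta}$, so that this norm is at most $1/(4\beta+4)$.

\emph{Step 2: an orthogonal map for each $j\in\cJ$.}
Identify $\cB_j$ with $\cB_j\otimes v$, and adjoin the new space $\cK_j=\cB_j\otimes v^\perp$. Thus $\cB_j\oplus\cK_j=\cB_j\otimes\RR^{m+2}$. Write $y^{(j)}$ for the orthogonal projection of $y$ on $\cB_j$. Define $\Xi_b:\cT_j\to\cK_j$ by
\[
\Xi_by=(G_jy-\bar t\,y^{(j)})\otimes h_b-(t_b-\bar t)\,y^{(j)}\otimes w .
\]
Then $\sum_b\Xi_b=0$ and $\|m^{-1/2}[\Xi_0,\dots,\Xi_{m-1}]\|\le\frac14+\frac{\sqrt8}4<1$. So we can put $\Xi=(I-m^{-1}\sum_b\Xi_b\Xi_b^*)^{1/2}$ on $\cK_j$.

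For an integer $d_j\ge0$, define $\Omega:\cT_j^{\,m}\oplus(\cK_j\oplus\RR^{d_j})\to\cT_j\oplus\cK_j$ by
\[
\Omega(y_0,\dots,y_{m-1},z,z')=m^{-1/2}\sum_b(y_b+\Xi_by_b)+\Xi z .
\]
We have $\Omega\Omega^*=I$. Adjoin a new space $\cK_j'$, a copy of $\ker\Omega$, of dimension $(m-1)\dim\cT_j+d_j$. Adding to $\Omega$ the projection on its kernel gives an orthogonal map $\Omega_j$ onto $\cT_j\oplus\cK_j\oplus\cK_j'$.

If all $d_j=0$, the space $\RR^n\oplus\bigoplus_j(\cK_j\oplus\cK_j')$ has dimension at most $(2m+1)n\le k$. We choose the $d_j$ to make the dimension exactly $k$.

\emph{Step 3: the matrices.}
Fix $-\frac14<\omega_{-1}<\dots<\omega_m<\frac14$. For $j\in\cJ$, let $B'$ equal $j+\omega_a$ on $\cB_j\otimes e_a$ and $j+\omega_{-1}$ on $\cK_j'$. On the remaining eigenspaces of $B$, let $B'=B$.

As eigenvectors of $T'$, take the images under $\Omega_j$ of orthonormal bases of the $m+1$ summands of its domain. Those from copy $b$ of $\cT_j$ receive distinct eigenvalues in $(j+\omega_{b-1},j+\omega_b)$. Those from $\cK_j\oplus\RR^{d_j}$ receive distinct eigenvalues in $(j+\omega_m,j+\frac14)$. Then (b) holds.

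Extend both $B$ and $T$ by the scalar $j$ on $\cK_j\oplus\cK_j'$. The extensions differ from $B'$ and $T'$ by at most $1/4$ and $3/4$ in norm, which gives (a).

It suffices to check (c) for the eigenvectors just chosen. For those from the last summand, $\hat Px=0$ and $E_{B'}(\rho)x=0$. One from copy $b$ is a multiple of $x=y+\Xi_by+x'$, with $y\in\cT_j$ and $x'\in\cK_j'$. The choice of $\rho$ gives
\[
E_{B'}(\rho)x=E_B(j)y+(I\otimes P_b)(y^{(j)}\otimes v+\Xi_by).
\]
The projector $\hat P$ maps the last term to
$t_by^{(j)}+(G_jy-\bar t\,y^{(j)})-(t_b-\bar t)y^{(j)}=G_jy$.
\end{proof}

\subsection{A pair that needs only small corrections}

We take $T$ to be a low-rank perturbation of a diagonal matrix, as in the Friedrichs model. In one block, a cyclic shift of dyadic bumps spreads the eigenvector of the distant eigenvalue over many Ritz vectors. A second, weakly coupled block provides the directions needed for the corrections.

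\begin{lemma}\label{l:model}
Let $\nu\ge3$ be an integer and $N=2^{\nu+1}$. There are a symmetric $B$ of order $n\le10\nu N$, a symmetric $J$, and a matrix $\Gamma$ such that $B$ and $T=B+\Gamma J\Gamma^*$ have the following properties. The eigenvalues of $B$ are integers, $-3N\in\Sigma(B)$, and $\Sigma(T)\subset(-2N-\frac12,2N+\frac12)$. For each integer $|j|\le2N$, there is a linear map $G_j:\cT_j\to\cB_j$ with $\|G_j\|\le C\sqrt\nu$ and
\begin{equation}\label{e:target}
\Gamma^*(E_B(j)y+G_jy)=E_J(0)\,\Gamma^*y,\qquad y\in\cT_j .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the first block.}
Let $M=\operatorname{diag}(1,\dots,N)$. For $1\le\ell\le\nu$, define $\varphi_\ell,\psi_\ell\in\RR^N$ by
\[
\varphi_\ell(i)=2^{(1-\ell)/2}\sin\big(\pi(2^{-\ell}i-1)\big)\quad(2^\ell<i<2^{\ell+1}),
\qquad \psi_\ell=(2^{-\ell}M-\tfrac32)\varphi_\ell,
\]
with $\varphi_\ell(i)=0$ elsewhere. The $\varphi_\ell$ are unit vectors with disjoint supports. By symmetry, they are orthogonal to all the $\psi_\ell$. Note that $\varphi_1=e_3$ and $\psi_1=0$.

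Put $\varphi_{\nu+1}=\varphi_1$. Let $V$ be the orthogonal matrix that maps $\varphi_\ell$ to $\varphi_{\ell+1}$, $1\le\ell\le\nu$, and fixes the orthogonal complement of these vectors. Let $T_0=VMV^*$. Let $B_0$ be $M$ with its third diagonal entry replaced by $-3N$.

Let $\Gamma_0$ have the $2\nu$ columns $a_\ell=2^{\ell/2}\varphi_{\ell+1}$ and $b_\ell=2^{\ell/2}\psi_\ell$, $1\le\ell\le\nu$. Let $M_\perp$ be the compression of $M$ to the complement of the $\varphi_\ell$, extended by zero. From $M\varphi_\ell=2^\ell(\frac32\varphi_\ell+\psi_\ell)$ we obtain
\begin{align*}
T_0&=M_\perp+\sum_{\ell=1}^\nu\big(\tfrac32a_\ell a_\ell^*+a_\ell b_\ell^*+b_\ell a_\ell^*\big),\\
B_0&=M_\perp+\sum_{\ell=2}^\nu\big(3a_{\ell-1}a_{\ell-1}^*+\sqrt2\,a_{\ell-1}b_\ell^*+\sqrt2\,b_\ell a_{\ell-1}^*\big)-6a_\nu a_\nu^* .
\end{align*}
Thus $T_0-B_0=\Gamma_0J\Gamma_0^*$, where $J$ is symmetric with bounded absolute row sums. In particular, $\|J\|\le C$.

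\emph{Step 2: sums over rows.}
Let $\tilde\gamma_i^*$ be row $i$ of $V^*\Gamma_0$, whose columns are $2^{\ell/2}\varphi_\ell$ and $2^{\ell/2}\psi_\ell$. For $i\ne3$, let $\gamma_i^*$ be row $i$ of $\Gamma_0$. Put $\gamma_3=0$, and put $\gamma_i=\tilde\gamma_i=0$ for $i\notin[1,N]$. All these vectors have norm at most $C$.

We claim that for every integer $j$ and either sign,
\begin{equation}\label{e:hilb}
\Big\|\sum_{i\ge1}\frac{\gamma_{j\pm i}\gamma_{j\pm i}^*}{i}-\vartheta_j\gamma_j\gamma_j^*\Big\|\le C,
\qquad \vartheta_j=\log\max\{j,1\},
\end{equation}
and that the same holds for $\tilde\gamma$.

Group the $2\nu$ coordinates by the dyadic interval of $i$ on which they can be nonzero. Then $\gamma_i\gamma_i^*$ is block diagonal with blocks of order at most two. Each entry has the form $\chi(i/s)$, where $s=2^\ell$ and $\chi$ belongs to a fixed finite set of Lipschitz functions supported in $[1,2]$. So it is enough to check \eqref{e:hilb} entrywise. In $\sum_i\chi((j\pm i)/s)/i$, the terms with $i\le s$ give $\chi(j/s)\log s+O(1)$, by the Lipschitz condition. At most $s$ other terms are nonzero, and each is $O(1/s)$. Finally, $\log s=\vartheta_j+O(1)$ whenever $\chi(j/s)\ne0$. The argument for $\tilde\gamma$ is identical.

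\emph{Step 3: the second block.}
Let $\mu=\mu_0/\nu$, where $\mu_0\in(0,1)$ is a small absolute constant, fixed in Step 4. Until then, the constants $C$ do not depend on $\mu_0$. On the space of functions $\{-2N,\dots,2N\}\to\RR^{2\nu}$, let $B_1$ be multiplication by the argument. Let $\Gamma_1$ map $\zeta\in\RR^{2\nu}$ to the constant function $\sqrt\mu\,\zeta$. Put
\[
B=B_0\oplus B_1,\qquad \Gamma=\begin{pmatrix}\Gamma_0\\ \Gamma_1\end{pmatrix}.
\]
The order of $B$ is $N+2\nu(4N+1)\le10\nu N$.

For $y=(y_0,y_1)$ and a real $t$, write
\begin{gather*}
(T-t)y=(z_0,z_1),\qquad \tilde y=V^*y_0,\qquad \tilde z=V^*z_0,\\
f=J\Gamma^*y,\qquad g=\Gamma_1^*y_1=\sqrt\mu\sum_iy_1(i).
\end{gather*}
The first block equation can be written both as $(B_0-t)y_0=z_0-\Gamma_0f$ and as $(T_0-t)y_0=z_0-\Gamma_0Jg$. In coordinates, we have
\begin{align}
(i-t)\,y_1(i)&=z_1(i)-\sqrt\mu\,f, && |i|\le2N,\label{e:r1}\\
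(i-t)\,y_0(i)&=z_0(i)-\gamma_i^*f, && 1\le i\le N,\ i\ne3,\label{e:r2}\\
(i-t)\,\tilde y(i)&=\tilde z(i)-\tilde\gamma_i^*Jg, && 1\le i\le N,\label{e:r3}
\end{align}
and
\begin{equation}\label{e:r4}
\Gamma^*y=\sum_i\tilde\gamma_i\,\tilde y(i)+g .
\end{equation}

\emph{Step 4: the spectrum of $T$ and the size of $\Gamma^*y$.}
Suppose that $Ty=ty$ with $|t|\ge2N+\frac12$. Summing \eqref{e:r1} divided by $i-t$ gives $\|g\|\le C\mu\nu\|f\|\le C\mu_0\|\Gamma^*y\|$. In \eqref{e:r3} we have $|i-t|\ge N$, so \eqref{e:r4} gives $\|\Gamma^*y\|\le C\|g\|$. For small $\mu_0$, it follows that $f=g=0$, and then $y=0$ by \eqref{e:r1} and \eqref{e:r3}. This proves the claim about $\Sigma(T)$.

Now let $t=j$ be an integer with $|j|\le2N$, and let $y\in\cT_j$ be a unit vector. Then $\|(z_0,z_1)\|\le1/2$. We solve \eqref{e:r1}--\eqref{e:r3} for the coordinates $i\ne j$. By the Cauchy--Schwarz inequality, the sums of $\|z_1(i)\|/|i-j|$, $|z_0(i)|/|i-j|$, and $|\tilde z(i)|/|i-j|$ over $i\ne j$ are at most $C$. Hence \eqref{e:r1} gives
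\begin{equation}\label{e:g}
\|g\|\le C\sqrt\mu+\mu|\kappa_j|\,\|f\|,\qquad \kappa_j=\sum_{|i|\le2N,\ i\ne j}\frac1{i-j}.
\end{equation}
Here $|\kappa_j|\le C\nu$ always, and $|\kappa_j|\le C$ if $|j|\le N$. Similarly, \eqref{e:r3} and \eqref{e:r4} give
\[
\|\Gamma^*y\|\le C+\Big\|\sum_{i\ne j}\frac{\tilde\gamma_i\tilde\gamma_i^*}{i-j}\Big\|\,\|Jg\|+\|g\|\le C+C\|g\|,
\]
because the logarithmic terms in \eqref{e:hilb} for the two signs cancel. With \eqref{e:g}, this yields $\|\Gamma^*y\|\le C+C\mu_0\|\Gamma^*y\|$. We fix $\mu_0$ small enough for both parts of this step, and conclude that
\begin{equation}\label{e:bdd}
\|\Gamma^*y\|+\|f\|\le C,\qquad\text{and}\qquad \|g\|\le C\sqrt\mu\quad\text{if }|j|\le N .
\end{equation}

\emph{Step 5: the logarithmic term.}
Let $1\le j\le N$ and $j\ne3$. Equations \eqref{e:r2} and \eqref{e:r3} at $i=j$ give
\[
\gamma_j^*f=z_0(j)=\tilde z(j)+((V-I)\tilde z)(j)=\tilde\gamma_j^*Jg+((V-I)\tilde z)(j).
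\]
Row $j$ of $V-I$ has norm at most twice that of the projection of $e_j$ on the span of the $\varphi_\ell$. This is at most $2\max_\ell|\varphi_\ell(j)|\le4/\sqrt j$. By \eqref{e:bdd}, the linear functional $\alpha(y)=\vartheta_j\gamma_j^*f$ therefore satisfies
\begin{equation}\label{e:alpha}
|\alpha(y)|\le C(\nu\sqrt\mu+1).
\end{equation}
For all other $j$, we have $\gamma_j=0$ and $\alpha(y)=0$.

The third coordinate of $y_0$ belongs to the eigenvalue $-3N<j$, so $E_B(j)$ removes it. By \eqref{e:r1}, \eqref{e:r2}, \eqref{e:hilb}, and \eqref{e:bdd}, for every $|j|\le2N$,
\[
\Gamma^*E_B(j)y=\sum_{i>j}\gamma_i\,y_0(i)+\sqrt\mu\sum_{i>j}y_1(i)
=-\alpha(y)\gamma_j+O(1+\mu\nu).
\]
Consequently, the linear map
\[
\zeta(y)=E_J(0)\Gamma^*y-\Gamma^*E_B(j)y-\alpha(y)\gamma_j
\]
has norm at most $C$ on $\cT_j$.

Let $G_jy$ have the first block $\alpha(y)e_j$, read as zero when $\gamma_j=0$. Let its second block equal $\mu^{-1/2}\zeta(y)$ at the point $j$ and zero elsewhere. Then $G_jy\in\cB_j$ and $\Gamma^*G_jy=\alpha(y)\gamma_j+\zeta(y)$, which is \eqref{e:target}. Finally, \eqref{e:alpha} gives
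\[
\|G_j\|\le C\left(\nu\sqrt\mu+1/\sqrt\mu\right)\le C\sqrt\nu .
\]
\end{proof}

The last display explains the choice of $\mu$. Balancing its two terms produces the square root in the exponent of \eqref{e:main}. We can now assemble the example.

\begin{theorem}\label{t:lower}
For every sufficiently large $k$, there are a real symmetric $A$ of order $3k$ and $k$ Ritz pairs, with distinct Ritz values outside $\Sigma(A)$, such that $\Delta>0$ and
\[
\Delta\ge\sqrt k\,e^{-C\sqrt{\log k}}\,\varepsilon .
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{l:steer} to the data of Lemma \ref{l:model}, with $\cJ=\{-2N,\dots,2N\}$ and $\beta=C\sqrt\nu$. This is possible whenever $k\ge2^\nu e^{C_1\sqrt\nu}$, for an absolute constant $C_1$. Take the largest such $\nu$. Then
\[
N=2^{\nu+1}>ke^{-C_1\sqrt{\nu+1}}\ge ke^{-C\sqrt{\log k}} .
\]

Extend $\Gamma$ by zero rows. By (a), $T'-B'=\Gamma J\Gamma^*+F$ with $F$ symmetric and $\|F\|\le1$. Let $J_\pm$ and $F_\pm$ be the positive and negative parts of $J$ and $F$, and put $H_\pm=\Gamma J_\pm\Gamma^*+F_\pm$.

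If $T'x=\rho x$, then (c) and \eqref{e:target} give $\Gamma^*E_{B'}(\rho)x=E_J(0)\Gamma^*x$. Since $J_+=JE_J(0)$, the terms containing $\Gamma$ cancel in \eqref{e:cols}:
\[
H_+x-(T'-B')E_{B'}(\rho)x=F_+x-FE_{B'}(\rho)x .
\]
By \eqref{e:mac}, the matrix of these columns has norm at most $\eta=C\log(2k)$.

By (b), $\Sigma(T')\subset(-2N-\frac14,2N+\frac14)$ and $-3N\in\Sigma(B')$. For large $k$, Lemma \ref{l:embed} thus applies to $B'$ and $T'$ with $\delta=N/2$ and $D=5N$. It gives $\Delta\ge N/2$ and $\varepsilon\le C\sqrt{N\log(2k)}$. The lower bound on $N$ finishes the proof.
\end{proof}

\section{Invariant subspaces, and a larger projection}\label{s:more}

We first return to the $\sin\Theta$ theorem. Under the hypothesis of \eqref{e:dk}, let $K_k'$ be the least constant such that $\|\sin\Theta\|\le K_k'\,\varepsilon/\delta$ always holds. The case $k=1$ of the next theorem shows that the failure observed in \cite[section 6]{zak} disappears if one uses the plane \eqref{e:S} and allows a factor $\sqrt2$.

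\begin{theorem}\label{t:sin}
We have $K_1'=\sqrt2$, and $\sqrt{k+1}\le K_k'\le\sqrt k+C\log(2k)$ for every $k$.
\end{theorem}
\begin{proof}
Let $P$ and $\sigma$ be as in Lemma \ref{l:frob}. The sines $s_1\ge\dots\ge s_k$ of the principal angles are the $k$ largest singular values of both $(I-P)Y$ and $QP$. Put $\sigma_0=(\sigma^2-s_1^2)^{1/2}$. By \eqref{e:split} and the inequality for the singular values $s_i(\cdot)$ of a product,
\[
\|QZ\|_1\le\sum_is_i\,(1+s_i(Z))\le s_1(1+\|Z\|)+2\sqrt k\,\sigma_0 .
\]
Then \eqref{e:tr} gives
\[
\delta s_1^2-\varepsilon s_1(1+\|Z\|)\le2\sqrt k\,\varepsilon\sigma_0-\delta\sigma_0^2\le k\varepsilon^2/\delta .
\]
Hence $s_1\le(\sqrt k+1+\|Z\|)\,\varepsilon/\delta$, and \eqref{e:mac} yields the upper bound.

For $k=1$, put $h=r_1^*u_1=-r_1^*l_1$. Since $P$ has rank one, one of $u_1$ and $l_1$, call it $z$, satisfies $Pz=0$. Then $\delta\|z\|^2\le h\le\varepsilon\|z\|$, so $h\le\varepsilon^2/\delta$. Now \eqref{e:tr} gives $\delta\sigma^2\le2h\le2\varepsilon^2/\delta$, that is, $K_1'\le\sqrt2$.

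For the lower bound, fix $0<\omega<1/8$ and put $t=1-2\omega$. Let $\Lambda=\operatorname{diag}(\lambda_j)$ with $-\omega\le\lambda_1<\dots<\lambda_k\le\omega$, and let $A=\Lambda\oplus I_k\oplus(-1)$. Take the Ritz pairs of the span of the vectors $(e_j,\,se_j,\,st)$, $1\le j\le k$, and let $s\downarrow0$. Perturbation theory for simple eigenvalues gives
\begin{align*}
\rho_j&=\lambda_j+s^2\big(1-\lambda_j-t^2(1+\lambda_j)\big)+O(s^4),\\
y_j&=\big(e_j+O(s^2),\ se_j+O(s^3),\ st+O(s^3)\big).
\end{align*}
Since $t^2(1+\omega)<1-\omega$, we have $\rho_j>\lambda_j$ for small $s$. Therefore $u_j/s\to(0,e_j,0)$, and $P_S$ tends to the projector on the first $2k$ coordinates. Also $r_j/s\to(0,(1-\lambda_j)e_j,-t(1+\lambda_j))$. It follows that
\[
\varepsilon/s\to\|I-\Lambda\|\le1+\omega,\qquad \|\sin\Theta\|/s\to\sqrt{1+kt^2}.
\]
The value $\delta=t$ is admissible for small $s$. So $K_k'\ge t\sqrt{1+kt^2}/(1+\omega)$, and we let $\omega\to0$.
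\end{proof}

Finally, the loss in \eqref{e:main} comes from splitting each Ritz vector only at its own Ritz value. A subspace of dimension at most $k(k+1)$ avoids it.

\begin{theorem}\label{t:all}
Let $S^\sharp=\spn\{y_j,\ E(\rho_i)y_j:1\le i,j\le k\}$. Then $\Delta\le\|P_{S^\sharp}R\|$.
\end{theorem}
\begin{proof}
Let $\Delta>0$. Take $a$ and $b$ from Lemma \ref{l:hall}, and let $\mathcal Y=\spn\{y_a,\dots,y_b\}$. Put
\[
S'=(I-E(\rho_a))\mathcal Y\ \oplus\ (E(\rho_a)-E(\rho_b))\mathcal Y\ \oplus\ E(\rho_b)\mathcal Y ,
\]
so that $\mathcal Y\subset S'\subset S^\sharp$. The compression $A'$ of $A$ to $S'$ is a direct sum of compressions of three spectral parts of $A$.

By Cauchy interlacing, compressing the first part does not increase the number of eigenvalues above $\rho_a-\Delta$. Compressing the third does not increase the number below $\rho_b+\Delta$. The dimension of the middle part does not increase either. Hence $A'$ has at most $b-a$ eigenvalues in $(\rho_a-\Delta,\rho_b+\Delta)$.

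The $b-a+1$ pairs $(\rho_j,y_j)$, $a\le j\le b$, are Ritz pairs of $A'$ with the residuals $P_{S'}r_j$. Their matching error for $A'$ is at least $\Delta$, by the count just made. Bound \eqref{e:kahan} for $A'$ gives $\Delta\le\|P_{S'}R\|\le\|P_{S^\sharp}R\|$.
\end{proof}

For $k=1$, we have $S^\sharp=S$, and Theorem \ref{t:all} is the improved Krylov--Weinstein bound of \cite{zak}.

\section*{Conclusion}

One plane per Ritz vector is enough to certify an eigenvalue near each Ritz value. Certifying $k$ eigenvalues at once from the sum of these planes costs the factor \eqref{e:main}, which is $k^{1/2-o(1)}$. The constants $c$ and $C$ in that estimate have not been optimized. We also leave open how many of the $k^2$ vectors $E(\rho_i)y_j$ are needed for a bound whose constant does not depend on $k$.

\end{document}
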